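# A Short Proof of the Gap Sampling Rate for Stochastic Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Priol, Piché and Lacoste-Julien showed that sampling blocks in proportion to their duality gaps improves the linear rate of stochastic dual coordinate ascent (SDCA). We give a simpler proof with the same constant, for arbitrary norms and any strongly convex regularizer. A block gap is a value of a nonnegative smooth function, and a shift of the argument cannot shrink such a function by much. This fact takes one line to prove, and it yields the ascent guarantee in three more. The proof needs no curvature property of a convex conjugate, no dual norm and no dual residual.

## 1 INTRODUCTION

SDCA (Shalev-Shwartz and Zhang, 2013, 2016) minimizes a regularized sum of $n$ losses by improving one block of dual variables at a time. With uniform sampling and a suitable step size $s$, each iteration contracts the expected dual sub-optimality by a factor $1-s/n$. In their work on conditional random fields (CRFs), Le Priol et al. (2018, Theorem 4) prove that gap sampling achieves $1-s\chi^2/n$, where $\chi\ge1$ measures how uneven the block gaps are.

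Nearly all the work lies in showing that an update gains a fixed fraction of the gap of its block. The established argument first moves both hypotheses to the dual side: the conjugate of a smooth loss is strongly convex, and the conjugate of a strongly convex regularizer is smooth (see Kakade et al., 2012). It then expands the two conjugates, balances two terms that are quadratic in a dual residual, and recovers the gap from the equality case of the Fenchel–Young inequality.

**Contributions.** We remove this passage through the dual. We look at the difference between a loss and the affine lower bound given by its dual variable. The value of this difference is the block gap, and its gradient is the SDCA direction. Applying the primal hypotheses to it gives the gap sampling theorem at full strength, along with its Lipschitz-gap variant.

**Related work.** The rates below are those of Le Priol et al. (2018), and the one-block inequality of Lemma 4 is due to Shalev-Shwartz and Zhang (2013, 2016). Our contribution is the proof of that inequality. The final averaging over blocks is the one used by Le Priol et al., who take gap sampling and the measure $\chi$ from Osokin et al. (2016). Perekrestenko et al. (2017) and Dünner et al. (2017) extend the SDCA analysis to related selection rules. Fareed and Lodhi (2026) give a compact, self-contained account for scalar losses, Euclidean regularization and uniform sampling. They too establish strong convexity of the conjugate and then balance the residual terms.

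The closest work in spirit is the MISO-Prox analysis of Lin et al. (2015), from which we borrow the idea of following the minimum of a lower model of the objective. Their analysis is Euclidean, with a different step size and a different constant. The dual-free analysis of Shalev-Shwartz (2016) also avoids conjugates, but it follows distances to the optimum rather than block gaps. Our Lemma 3 is a form of the classical self-bounding property of nonnegative smooth functions (Glaeser, 1963; Srebro et al., 2010).

**Outline.** Section 2 sets up the problem and Section 3 states the theorems. Section 4 proves them, and Section 5 compares the proof with the established one.

## 2 SETTING

### 2.1 PRIMAL PROBLEM

Given $\lambda>0$ and matrices $A_i\in\mathbb R^{d\times M_i}$, we minimize
$$P(u):=\lambda r(u)+\frac1n\sum_{i=1}^n\phi_i(-A_i^\top u).$$
The spaces $\mathbb R^d$ and $\mathbb R^{M_i}$ carry arbitrary norms, all written $\|\cdot\|$. The regularizer $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $1$-strongly convex. Each loss is convex, differentiable and $1/\mu$-smooth:
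$$\phi_i(y+x)\le\phi_i(y)+\langle\nabla\phi_i(y),x\rangle+\frac{\|x\|^2}{2\mu}\qquad\text{for all }x,y.\tag{1}$$
Set
$$R_i:=\max_{\|u\|\le1}\|A_i^\top u\|^2,\qquad s_i:=\Big(1+\frac{R_i}{n\lambda\mu}\Big)^{-1},\qquad s:=\min_i s_i .$$
A linear map and its adjoint have equal operator norms, so these are the constants of Le Priol et al. (2018).

**The case of CRFs.** Here $r=\frac12\|\cdot\|_2^2$ and $\phi_i$ is the log-sum-exp. Its second derivative in a direction $x$ is the variance of the entries of $x$ under the softmax distribution, which is at most $\|x\|_\infty^2$. Hence (1) holds for the max-norm with $\mu=1$, and $R_i$ is the largest squared Euclidean norm of a column of $A_i$.

### 2.2 DUAL FORMULATION

With $f^*(a):=\sup_y\{\langle a,y\rangle-f(y)\}$, the dual objective is
$$D(\alpha):=-\lambda r^*\Big(\frac1{\lambda n}\sum_iA_i\alpha_i\Big)-\frac1n\sum_i\phi_i^*(\alpha_i).$$
Let $D^\star:=\sup D$, and call $\alpha$ *feasible* if every $\phi_i^*(\alpha_i)$ is finite. We use conjugates only through their definition. The highest affine lower bound on $\phi_i$ with slope $a$ is
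$$\ell_i(z;a):=\langle a,z\rangle-\phi_i^*(a)=\inf_\eta\{\phi_i(z+\eta)-\langle a,\eta\rangle\}\le\phi_i(z).\tag{2}$$
A feasible $\alpha$ therefore defines a lower model of the objective,
$$P_\alpha(u):=\lambda r(u)+\frac1n\sum_i\ell_i(-A_i^\top u;\alpha_i)\le P(u),$$
and $D(\alpha)=\min_uP_\alpha(u)$ by the definition of $r^*$. The unique minimizer $w$ is the primal iterate of SDCA, usually written $\nabla r^*(\frac1{\lambda n}\sum_iA_i\alpha_i)$. Since $P_\alpha$ is $\lambda$-strongly convex,
$$P_\alpha(u)\ge D(\alpha)+\frac\lambda2\|u-w\|^2\qquad\text{for all }u.\tag{3}$$
Indeed, evaluating $P_\alpha$ at $(1-\theta)w+\theta u$ gives $D(\alpha)\le(1-\theta)D(\alpha)+\theta P_\alpha(u)-\frac\lambda2\theta(1-\theta)\|u-w\|^2$. Cancel, divide by $\theta$ and let $\theta\downarrow0$.

### 2.3 DUALITY GAPS

The gap of block $i$ is the error of its lower bound at the current point:
$$g_i:=\phi_i(-A_i^\top w)-\ell_i(-A_i^\top w;\alpha_i)=\phi_i(-A_i^\top w)+\phi_i^*(\alpha_i)+\langle w,A_i\alpha_i\rangle\ge0 .$$
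Every model lies below $P$, so $D^\star\le P(w)$ and
$$\bar g:=\frac1n\sum_ig_i=P(w)-P_\alpha(w)\ge D^\star-D(\alpha).\tag{4}$$
When $\bar g>0$, the non-uniformity of the gaps is
$$\chi(g):=\frac1{\bar g}\Big(\frac1n\sum_ig_i^2\Big)^{1/2}\in[1,\sqrt n].$$

## 3 ADAPTIVE SAMPLING FOR SDCA

### 3.1 ALGORITHM

SDCA starts from a feasible $\alpha^{(0)}$. At a point $\alpha$ with primal iterate $w$, it draws a block $i$ with probability $p_i$ and changes that block only:
$$\alpha_i^+:=\alpha_i+\gamma\delta_i,\qquad\delta_i:=\nabla\phi_i(-A_i^\top w)-\alpha_i.\tag{5}$$
The step size $\gamma\in[0,1]$ is prescribed, or chosen by a line search that maximizes $D(\alpha^+)$. Appendix A covers the cheaper line search used with non-quadratic regularizers. If $\bar g=0$, then $\alpha$ is optimal by (4) and the algorithm stays there.

### 3.2 THEOREMS

Write $h_t:=D^\star-\mathbb E[D(\alpha^{(t)})]$. Let $\chi\in[1,\sqrt n]$ be a lower bound on $\chi(g)$ over all points with $\bar g>0$ that the algorithm can reach.

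**Theorem 1** (Gap sampling; Le Priol et al., 2018, Theorem 4). *With $p_i\propto g_i$, and with step size $s$ or line search,*
$$h_t\le\Big(1-\frac{s\chi^2}{n}\Big)^th_0 .$$

The choice $\chi=1$ is always valid, so this guarantee is at least as good as the one for uniform sampling. The next scheme gives up one factor $\chi$ and replaces the smallest step size by a mean.

**Theorem 2** (Lipschitz-gap sampling; Le Priol et al., 2018, Theorem 5). *Let $\tilde s:=(\frac1n\sum_is_i^{-2})^{-1/2}$. With $p_i\propto g_i/s_i$, and with step size $s_i$ or line search,*
$$h_t\le\Big(1-\frac{\tilde s\chi}{n}\Big)^th_0 .$$

## 4 PROOFS

### 4.1 ASCENT LEMMA

**Lemma 3** (Shift). *If $e\ge0$ is $1/\mu$-smooth in the sense of (1), then for all $x,y$ and all $\kappa>0$,*
$$e(y)\ge\frac{e(y+x)}{1+\kappa}-\frac{\|x\|^2}{2\mu\kappa}.$$

*Proof.* Apply (1) at $y$ with the increments $x$ and $-x/\kappa$. The gradient terms cancel:
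$$e(y+x)\le e(y+x)+\kappa\,e(y-x/\kappa)\le(1+\kappa)\Big(e(y)+\frac{\|x\|^2}{2\mu\kappa}\Big).\qquad\square$$

**Lemma 4** (Ascent). *If $\alpha$ is feasible and $0<\gamma\le s_i$, the update (5) satisfies $D(\alpha^+)\ge D(\alpha)+\gamma g_i/n$. In particular, $\alpha^+$ is feasible.*

*Proof.* Write $z_u:=-A_i^\top u$ and $e:=\phi_i-\ell_i(\cdot\,;\alpha_i)$. The function $e$ is nonnegative, convex and $1/\mu$-smooth, with $e(z_w)=g_i$ and $\nabla e(z_w)=\delta_i$. For every $u$,
$$
\begin{aligned}
\ell_i(z_u;\alpha_i^+)-\ell_i(z_u;\alpha_i)
&=\inf_\eta\{e(z_u+\eta)-\gamma\langle\delta_i,\eta\rangle\}&&\text{by (2)}\\
&\ge\gamma\inf_\eta\{e(z_w+\eta)-\langle\delta_i,\eta\rangle\}-\frac{n\lambda}2\|u-w\|^2&&\text{by Lemma 3}\\
&=\gamma g_i-\frac{n\lambda}2\|u-w\|^2&&\text{by convexity.}
\end{aligned}\tag{6}
$$
Lemma 3 is applied with $y=z_u+\eta$, $x=z_w-z_u$ and $\kappa=1/\gamma-1$, for which $\|x\|^2\le R_i\|u-w\|^2\le n\lambda\mu\kappa\|u-w\|^2$. (If $\kappa=0$, then $x=0$ and $\gamma=1$, and the step is trivial.)

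Divide (6) by $n$ and add it to (3). This gives $P_{\alpha^+}(u)\ge D(\alpha)+\gamma g_i/n$ for every $u$. Now minimize over $u$. $\square$

### 4.2 CONVERGENCE RATES

*Proof of Theorem 1.* Condition on the current point $\alpha$ and suppose $\bar g>0$. The line search gains at least as much as the step $s$, so in both cases Lemma 4 and (4) give
$$\mathbb E[D(\alpha^+)]-D(\alpha)\ge\frac sn\,\frac{\sum_ig_i^2}{\sum_ig_i}=\frac sn\,\chi(g)^2\,\bar g\ge\frac{s\chi^2}n\big(D^\star-D(\alpha)\big).$$
If $\bar g=0$, both ends are zero. Taking expectations gives $h_{t+1}\le(1-s\chi^2/n)h_t$. The factor is nonnegative, so we can iterate. $\square$

*Proof of Theorem 2.* By Lemma 4 and the Cauchy–Schwarz inequality,
$$\mathbb E[D(\alpha^+)]-D(\alpha)\ge\frac1n\,\frac{\sum_ig_i^2}{\sum_ig_i/s_i}\ge\frac1n\Big(\frac{\sum_ig_i^2}{\sum_is_i^{-2}}\Big)^{1/2}=\frac{\tilde s}n\,\chi(g)\,\bar g .$$
Conclude with (4) as before. $\square$

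## 5 DISCUSSION

Each hypothesis enters Lemma 4 once, in the form in which it is assumed. The table compares this with the proof of Le Priol et al. (2018, Lemma 6).

| Ingredient | Established proof | This proof |
|---|---|---|
| Smooth loss | Duality theorem, then strong convexity of $\phi_i^*$ along the update | Lemma 3 |
| Strongly convex regularizer | Duality theorem, then quadratic upper bound on $r^*$ | Growth at a minimizer, (3) |
| Convex loss | Fenchel–Young equality | $e$ lies above its tangent |
| Residual $\delta_i$ | Two quadratic terms in its dual norm are balanced | Its norm never appears |

The two duality theorems are not reproved along the way, since no step establishes a curvature property of $\phi_i^*$ or $r^*$. For CRFs, this means that the $\ell_1$ strong convexity of the negative entropy, which is Pinsker's inequality, is no longer needed. The variance bound of Section 2.1 is enough.

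The established lemma also keeps a residual term that is valid for steps larger than $s_i$. That term matters for non-smooth losses and for the residual sampling of Csiba et al. (2015), which we do not treat. It plays no part in Theorems 1 and 2. As in the original theorems, the sampling probabilities here use the exact current gaps.

### References

D. Csiba, Z. Qu, and P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. In *ICML*, 2015.

C. Dünner, T. Parnell, and M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. In *NIPS*, 2017.

K. Fareed and A. Lodhi. Variance reduction note 8: The convergence of SDCA. arXiv:2612.09836, 2026.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2), 1963.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

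R. Le Priol, A. Piché, and S. Lacoste-Julien. Adaptive stochastic dual coordinate ascent for conditional random fields. In *UAI*, 2018. arXiv:1712.08577.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NIPS*, 2015.

A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. Dokania, and S. Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. In *ICML*, 2016.

D. Perekrestenko, V. Cevher, and M. Jaggi. Faster coordinate descent via adaptive importance sampling. In *AISTATS*, 2017.

S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. In *ICML*, 2016.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14, 2013.

S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming*, 155, 2016.

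N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

## A LINE SEARCH ON A SURROGATE

For a general regularizer, option II of Shalev-Shwartz and Zhang (2016) chooses $\gamma\in[0,1]$ to maximize a surrogate of the dual gain. Up to an additive constant, this surrogate is
$$
\begin{aligned}
S(\gamma)&:=\phi_i^*(\alpha_i)-\phi_i^*(\alpha_i+\gamma\delta_i)-\gamma\langle w,A_i\delta_i\rangle-\frac{\gamma^2}{2n\lambda}\|A_i\delta_i\|_*^2\\
&=\inf_u\Big\{\ell_i(z_u;\alpha_i+\gamma\delta_i)-\ell_i(z_u;\alpha_i)+\frac{n\lambda}2\|u-w\|^2\Big\},
\end{aligned}
$$
where $\|\cdot\|_*$ is the dual norm. By (3), $n(D(\alpha^+)-D(\alpha))\ge S(\gamma)$ for every $\gamma$. By (6), $S(s_i)\ge s_ig_i$. The maximizer of $S$ therefore gains at least $s_ig_i/n$, and both theorems hold for this line search as well.
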